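\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{de}{Definition}[section]

\let\vec\mathbf
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\vec{X}}
\newcommand{\y}{\vec{y}}
\newcommand{\f}{\vec{f}}
\newcommand{\vv}{\vec{v}}
\newcommand{\uu}{\vec{u}}
\newcommand{\z}{\vec{z}}
\newcommand{\F}{\vec{F}}
\newcommand{\HH}{\vec{H}}
\newcommand{\B}{\vec{B}}
\newcommand{\K}{\mathcal{K}_{\X}}
\newcommand{\Q}{\mathcal{Q}_{\X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\psdp}{p_{\mathrm{sdp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Inf}{Inf}

\title{The Size of Convex Neural Networks: Unconditional Lower Bounds for Lasso and Semidefinite Models}
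\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a wide two-layer ReLU network with weight decay is equivalent to a convex program whose size is exponential in the rank of the data. It has remained open whether a much smaller convex program can do nearly as well on typical data. We show that no semidefinite program can, as long as its structure does not depend on the labels. For $n=\mathrm{poly}(d)$ random samples in $\R^d$, every such program of size at most $\exp(d^{1/13})$ has approximation ratio $\Omega(\sqrt{n/d})$. On random labels, none of them certifies more than a constant multiple of the bound given by the largest singular value of the data matrix. The result uses no complexity assumption and follows from a theorem that holds for every incoherent data matrix. It implies that semidefinite relaxations of this size lose the dimension-free Rademacher complexity of two-layer networks. It also determines the best worst-case ratio of polynomial-size programs: this ratio is $\sqrt n$ up to logarithmic factors, and a Lasso model attains it. Our main tool is a new approximation theorem. After a small amount of noise, every function from the hypercube to $s\times s$ positive semidefinite matrices of trace at most one is $\epsilon$-close to a positive semidefinite polynomial of degree $O(\log^5(s/\epsilon))$. As a by-product, semidefinite relaxations of Max-3XOR on $N$ variables need size $\exp(\Omega(N^{1/5}))$ to beat a random assignment by a constant.
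\end{abstract}

\section{Introduction}
A convex formulation of a learning problem can be solved to global optimality, and its dual certifies the solution. Two-layer networks with piecewise linear activations have such a formulation. Ergen and Pilanci \cite{EP23,PE20} showed that training with weight decay is a constrained group Lasso with two blocks of variables for each activation pattern of the data matrix. The features, constraints and regularizer of this program depend only on the data matrix, and the labels enter through the loss.

The drawback is size. A matrix with $n$ rows and rank $r$ can have about $(n/r)^r$ activation patterns. In practice one samples the patterns, truncates the rank, or passes to a semidefinite relaxation. This raises a question about the approach as a whole: how well can \emph{any} small convex program represent the training problem? We answer it for linear, second-order cone and semidefinite programs.

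\subsection{Related work}
Ergen and Pilanci \cite{EP23} combine a low-rank approximation with sampling of zonotope vertices. Their guarantee deteriorates as the discarded singular values grow relative to the weight decay. Kim and Pilanci \cite{KP24} obtain the ratio $O(\sqrt{\log n})$ from sampled patterns for Gaussian data with $n/d$ fixed. Semidefinite relaxations of ReLU networks are studied in \cite{PBY25}, and quadratic activations have an exact semidefinite formulation of polynomial size \cite{BP21}. Bach \cite{Bach17} proposed convex relaxations of the set of ReLU neurons and left open whether a tractable one can retain the generalization bounds of the original set.

Computational hardness results for these problems concern worst-case data and rely on complexity assumptions. Wang and Pilanci \cite{WP23} prove that approximation within the factor $\sqrt{84/83}$ is NP-hard, and \cite{FGHS25} proves parameterized hardness of related problems on zonotopes. There are also statistical query lower bounds for learning a ReLU under Gaussian inputs \cite{DKZ20}, from which we borrow the idea of matching low-degree moments.

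Unconditional bounds on the size of convex programs go back to Yannakakis \cite{Yan91}. The closest work to ours is that of Lee, Raghavendra and Steurer \cite{LRS15}, who used quantum entropy to approximate matrix-valued functions by squares of low-degree polynomials. Their degree grows polynomially in the inverse error. For approximating constraint satisfaction problems, their method gives the size bound $N^{\Omega(\log N/\log\log N)}$. Kothari, Meka and Raghavendra \cite{KMR17} reached $\exp(N^{\Omega(1)})$ for linear programs. Our candidate solutions come from pseudo-calibration, which was introduced for the sum-of-squares hierarchy \cite{BHK19,HKP17} and applied to general linear programs in \cite{BR20}.

\subsection{Our contributions}
\begin{itemize}
\item We prove that on every incoherent data matrix, all semidefinite models up to a stretched exponential size underestimate the training cost of almost all binary labels (Theorem \ref{theo:main}). On random data the gap is $\Omega(\sqrt{n/d})$ (Corollary \ref{cor:random}).
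\item We show that every such relaxation of the set of neurons fits random labels at a small norm (Theorem \ref{theo:set}). This answers the question of \cite{Bach17} negatively for semidefinite relaxations and Rademacher complexity bounds.
\item We determine the best worst-case ratio of polynomial-size models up to logarithmic factors, and show that a Lasso model attains it (Theorem \ref{theo:lasso}).
\item We prove an approximation theorem for positive semidefinite matrix functions in which the degree is polylogarithmic in the inverse error (Theorem \ref{theo:smooth}). We deduce that pseudo-calibration is feasible for arbitrary semidefinite programs (Theorem \ref{theo:calib}). To our knowledge, this also gives the first $\exp(N^{\Omega(1)})$ size bound for semidefinite relaxations that approximate a constraint satisfaction problem (Corollary \ref{cor:xor}).
\end{itemize}

\begin{table}[t]
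\caption{Size and approximation ratio of convex models for two-layer networks.}
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Model} & \textbf{Data} & \textbf{Size} & \textbf{Ratio} & \textbf{Result}\\
\midrule
Group Lasso, all patterns & any, rank $r$ & $n^{O(r)}$ & $1$ & \cite{EP23,PE20}\\
Any semidefinite model & random, $n=\mathrm{poly}(d)$ & $\le\exp(d^{1/13})$ & $\Omega(\sqrt{n/d})$ & Corollary \ref{cor:random}\\
Any semidefinite model & worst case & $\le n^{\log n}$ & $\Omega(\sqrt n/\log^{15}n)$ & Theorem \ref{theo:lasso}\\
Lasso, fixed neurons & any & $O(n^2)$ & $\sqrt n$ & Theorem \ref{theo:lasso}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
Vectors and matrices are bold. Without a subscript, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma_{\max}$ is the largest singular value. Logarithms are natural unless a base is given. The letters $c,C$ denote positive absolute constants that may change between occurrences.

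Throughout, $\vv$ is uniform on $\cube$ and $v_A=\prod_{i\in A}v_i$ for $A\subseteq[n]$. A scalar, vector or matrix function on the cube has an expansion $\F(\vv)=\sum_A\hat\F(A)v_A$. Its degree is the largest $|A|$ with $\hat\F(A)\ne0$, and $\F^{\le k}$ keeps the terms with $|A|\le k$. We write
\[
\|\F\|_{L^p}=(\E\|\F(\vv)\|^p)^{1/p},\qquad \Inf(\F)=\sum_A|A|\,\|\hat\F(A)\|^2,\qquad U_t\F(\vv)=\sum_Ae^{-t|A|}\hat\F(A)v_A .
\]
The noise operator $U_t$ averages over independent flips of the coordinates, each with probability $(1-e^{-t})/2$. We call $\F$ positive semidefinite (PSD) if $\F(\vv)\succeq0$ at every point of the cube.

\subsection{Preliminaries}
Let $\X\in\R^{n\times d}$ have rows $\vec x_1,\dots,\vec x_n$ and rank $r$. The activation is $\phi(t)=t$ for $t\ge0$ and $\phi(t)=\kappa t$ for $t<0$, where $-1\le\kappa<1/2$. This covers ReLU, leaky ReLU and the absolute value. For $\beta>0$ and width $m\ge n+1$, the training problem is
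\[
p^*(\y)=\min_{\uu_j\in\R^d,\,w_j\in\R}\ \frac12\Big\|\sum_{j=1}^m\phi(\X\uu_j)w_j-\y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|\uu_j\|^2+w_j^2\big).
\]
Let $\Q=\{\phi(\X\uu):\|\uu\|\le1\}$ and $\K=\mathrm{Conv}(\Q\cup-\Q)$. The neural gauge of \cite{EP23} is $\|\f\|_\X=\inf\{t\ge0:\f\in t\K\}$. Rescaling each neuron and applying Carath\'eodory's theorem gives \cite{EP23}
\begin{equation}\label{eq:gauge}
p^*(\y)=\min_{\f\in\R^n}\ \tfrac12\|\f-\y\|^2+\beta\|\f\|_\X .
\end{equation}

\begin{de}\label{de:model}
Below, $\vec M$ is an affine map into the symmetric $s\times s$ matrices, and $\z$ has any finite dimension. A \emph{semidefinite set of size $s$} is a set $\cS=\{\f\in\R^n:\ \vec M(\f,\z)\succeq0\text{ for some }\z\}$. A \emph{semidefinite model of size $s$} is a function
\[
\psdp(\y)=\inf\{t:\ \vec M(\y,t,\z)\succeq0\text{ for some }\z\}.
\]
The model is \emph{valid} if $\psdp(\y)\le p^*(\y)$ for all $\y\in\R^n$. It has \emph{ratio} $\alpha$ if, after multiplication by a positive constant, it satisfies $\psdp(\y)\le p^*(\y)\le\alpha\,\psdp(\y)$ for all $\y\in\R^n$.
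\end{de}

The coefficients of $\vec M$ may be arbitrary real functions of $\X$ and $\beta$, and need not be efficiently computable. Linear and second-order cone constraints are special cases. The definition therefore includes the exact program of \cite{EP23}, its low-rank variant, and its restriction to any set of patterns chosen without the labels.

\section{A lower bound for all semidefinite models}\label{sec:main}
We say that $\X$ is \emph{$\mu$-incoherent}, where $1/n\le\mu<1$, if its rows have unit norm and $|\vec x_i^T\vec x_j|\le\mu$ for $i\ne j$. We then put
\[
q=\frac{\log n}{\log(1/\mu)}\ge1 .
\]

\begin{theo}\label{theo:main}
Let $\X$ be $\mu$-incoherent with rank $r$, and let $0<\beta\le\sqrt n$. Consider a valid semidefinite model of size $s$ with $\log(ns)\le c\mu^{-1/6}$. Then all but a fraction $5\mu$ of the labels $\y\in\cube$ satisfy
\[
\psdp(\y)\le Cq^2\beta\sqrt r\qquad\text{and}\qquad p^*(\y)\ge\tfrac14\beta\sqrt n .
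\]
In particular, every model of this size has ratio at least $cq^{-2}\sqrt{n/r}$.
\end{theo}

The hypothesis on the data is deterministic and easy to check. Random data satisfy it with bounded $q$ whenever $n$ is polynomial in $d$.

\begin{cor}\label{cor:random}
Fix $b\ge1$, let $d$ be sufficiently large, and let $d\le n\le d^b$. Draw the rows of $\X$ independently and uniformly from the unit sphere. With probability at least $1-1/n$, for every $0<\beta\le\sqrt n$, every semidefinite model of size at most $\exp(d^{1/13})$ has ratio at least $cb^{-2}\sqrt{n/d}$.
\end{cor}

Thus, once $n/d$ is large, a size exponential in a power of the rank is necessary on typical data, even for a constant ratio. A better choice of patterns cannot avoid this, and neither can additional variables.

\begin{rem}
The bound on $\psdp$ has the right order for these data. Since $\|\f\|\le\sigma_{\max}(\X)\|\f\|_\X$, replacing the gauge in \eqref{eq:gauge} by $\|\f\|/\sigma_{\max}(\X)$ gives a valid model of size $O(n)$. Its value on $\cube$ is at least $\beta\sqrt n/(2\sigma_{\max}(\X))$. This is $\Omega(\beta\sqrt d)$, because $\sigma_{\max}(\X)=O(\sqrt{n/d})$ with high probability. On random labels, a program of size $\exp(d^{1/13})$ therefore improves on this spectral bound by at most a factor $O(b^2)$.
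\end{rem}

\begin{rem}
Theorem \ref{theo:main} concerns the values of programs in which the labels enter as in Definition \ref{de:model}. It does not cover algorithms that rebuild the program after seeing the labels, or rounding schemes whose guarantee is not certified by the value of the program.
\end{rem}

\subsection{Generalization of convex relaxations}
Theorem \ref{theo:main} follows from a geometric statement that does not involve the loss or $\beta$.

\begin{theo}\label{theo:set}
Let $\X$ be $\mu$-incoherent with rank $r$. Let $\cS\supseteq\K$ be a semidefinite set of size $s$ with $\log(ns)\le c\mu^{-1/6}$. Then
\[
\mathbb P\big[\vv\in Cq^2\sqrt r\,\cS\big]\ge1-1/n .
\]
\end{theo}

Let $\mathfrak R(\cS)=\frac1n\E\sup_{\f\in\cS}\vv^T\f$ be the Rademacher complexity. The usual generalization bound for weight decay rests on $\mathfrak R(\K)\le2/\sqrt n$. In the setting of Corollary \ref{cor:random}, Theorem \ref{theo:set} gives
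\[
\mathfrak R(\cS)\ge\frac{c}{b^2\sqrt d}
\]
for every semidefinite set $\cS\supseteq\K$ of size at most $\exp(d^{1/13})$. The output of a unit neuron is itself of order $1/\sqrt d$ on these data. Hence the complexity of the relaxation stays comparable to the scale of the outputs at every polynomial sample size. The same holds for relaxations of any larger class, such as networks with bias terms.

\subsection{Lasso models are nearly optimal in the worst case}
\begin{theo}\label{theo:lasso}
(i) For every $\X$ there is a matrix $\vec A$ with at most $n(n+1)/2$ columns, all in $\Q$, such that for all $\y$ and $\beta$,
\[
p^*(\y)\le\min_{\vec w}\ \tfrac12\|\vec A\vec w-\y\|^2+\beta\|\vec w\|_1\le\sqrt n\,p^*(\y).
\]
(ii) For every sufficiently large $n$ there is an $\X$ with $d=\lceil\log^{26}n\rceil$ such that, for every $0<\beta\le\sqrt n$, every semidefinite model of size at most $n^{\log n}$ has ratio at least $c\sqrt n/\log^{15}n$.
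\end{theo}

Part (i) is a direct application of John's theorem, and we make no claim about computing $\vec A$. Part (ii) shows that in the worst case, the full power of semidefinite programming gains only logarithmic factors over it.

\section{Pseudo-calibration for arbitrary semidefinite programs}\label{sec:tools}
We now describe the technique behind these results. It applies to any semidefinite program, and its core is the following theorem.

\begin{theo}\label{theo:smooth}
Let $\tau,\epsilon\in(0,1]$, and let $\F$ be an $s\times s$ PSD function on $\cube$ with $\tr\F\le1$ everywhere. There is a PSD function $\vec P$ such that
\[
\|U_\tau\F-\vec P\|_{L^2}\le\epsilon\qquad\text{and}\qquad\deg\vec P\le C\tau^{-2}\log^5\frac{2s}{\epsilon\tau}.
\]
\end{theo}

We will need $\epsilon$ smaller than $1/s$, so the logarithmic dependence on $\epsilon$ is essential. An entropy argument shows that after some noise, the square root $\HH$ of the function has small total influence. Truncating $\HH$ at this point would give an error that decays only polynomially in the degree. We instead add more noise and write
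\[
U_t(\HH^2)=(U_t\HH)^2+\big[U_t(\HH^2)-(U_t\HH)^2\big].
\]
The first term is the square of a function whose Fourier tail decays exponentially. The second term is a matrix variance, so it is again PSD, and for small $t$ it carries at most half of the trace. We can therefore repeat the argument on the second term, and the remainder shrinks geometrically.

Call a distribution $\pi$ on $\cube$ \emph{$k$-dominated} if $\E_{\y\sim\pi}\,p(\y)^2\le2\,\E\,p(\vv)^2$ for every real polynomial $p$ of degree at most $k$. For a scalar, vector or matrix function $\f$ on the support of $\pi$, define its pseudo-calibration by
\begin{equation}\label{eq:calib}
\cC\f(\vv)=\sum_{|A|\le k}e^{-\tau|A|}\,\E_{\y\sim\pi}[\f(\y)y_A]\,v_A .
\end{equation}

\begin{theo}\label{theo:calib}
Let $\cS$ be a semidefinite set of size $s$, let $\tau,\delta\in(0,1]$, and let $\pi$ be $k$-dominated with $k\ge C\tau^{-2}\log^5(2s/(\delta\tau))$. Let $\f$ map the support of $\pi$ into $\cS$. Then there is a convex combination $\bar\f$ of the values of $\f$ such that, with probability at least $1-\delta$ over $\vv$,
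\[
\frac{\cC\f(\vv)+\delta\bar\f}{\cC1(\vv)+\delta}\in\cS\qquad\text{provided that }\ \cC1(\vv)+\delta>0 .
\]
\end{theo}

To prove Theorem \ref{theo:set}, we draw a random neuron and generate binary labels that are correlated with its outputs but have almost the same low-degree moments as uniform labels. The pseudo-calibration of the outputs is then very close to a positive multiple of $\vv$, and Theorem \ref{theo:calib} places it in a multiple of $\cS$.

\subsection{Constraint satisfaction problems}
Fix triples $A_1,\dots,A_n\subseteq[N]$. A vector $\vv\in\cube$ defines the Max-3XOR instance with equations $z_{A_i}=v_i$ in the unknown $\z\in\{\pm1\}^N$. A semidefinite relaxation is a semidefinite set $\cS$ that contains $(z_{A_1},\dots,z_{A_n})$ for every $\z$. Its value on $\vv$ is $\sup_{\f\in\cS}\big(\frac12+\frac{\vv^T\f}{2n}\big)$, which bounds the fraction of equations that can be satisfied.

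\begin{cor}\label{cor:xor}
For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that for all large $N$ there are $n=\lceil N/\eta^2\rceil$ triples with the following property. For every relaxation of size at most $\exp(c_\eta N^{1/5})$, with probability at least $1-\eta$ over $\vv$, the relaxation has value at least $1-\eta$, although no assignment satisfies more than a fraction $\frac12+\eta$ of the equations.
\end{cor}

All proofs are given in the Appendix.

\section{Conclusion}
The known convex formulations of two-layer networks are large, and we have shown that any semidefinite model with a good ratio must also be large, even on random data. Small models certify little more than a spectral bound on random labels, and they lose the Rademacher complexity bound that motivates weight decay. Better guarantees at small size must therefore use structure that such data lack, for example the bounded patch rank exploited in \cite{EP23}, or must adapt the program to the labels.

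Several questions remain. We have not optimized the exponents, and there is a gap between $\exp(d^{1/13})$ and the size $n^{O(d)}$ of the exact program. Our bounds also say nothing at constant rank. There, it would be interesting to know whether the exponent of $n$ in the size of a semidefinite model must grow linearly with the rank.

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{theo:smooth}}
We need two lemmas. The first is the standard entropy dissipation argument, applied to matrices.

\begin{lem}\label{lem:entropy}
Let $\F$ be an $s\times s$ PSD function with $\tr\F\le1$ everywhere and $\nu=\E\tr\F>0$. For every $t_0>0$ there is $t\in(0,t_0]$ such that
\[
\Inf\big((U_t\F)^{1/2}\big)\le\frac{\nu\log(s/\nu)}{4t_0}.
\]
\end{lem}
\begin{proof}
Write $\F_t=U_t\F$. For $t>0$, each $\F_t(\vv)$ is a combination of all values of $\F$ with positive weights. It is therefore positive definite on the range of $\E\F$ and zero on the orthogonal complement. We take logarithms on this range.

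Let $\Phi(t)=\E\tr(\F_t\log\F_t)$. All eigenvalues lie in $[0,1]$, so $\Phi(t)\le0$. Averaged over $\vv$, the $s$ eigenvalues have mean $\nu/s$, so Jensen's inequality gives $\Phi(t)\ge-\nu\log(s/\nu)$.

Let $D_i\F(\vv)=\frac12(\F(\vv)-\F(\vv^{(i)}))$, where $\vv^{(i)}$ is $\vv$ with coordinate $i$ flipped. Each $D_i$ is an orthogonal projection in $L^2$. Moreover, $\frac{d}{dt}\F_t=-\sum_iD_i\F_t$ and $\Inf(\HH)=\sum_i\|D_i\HH\|_{L^2}^2$. Since $\E\tr\F_t$ is constant,
\[
-\Phi'(t)=\sum_i\E\tr\big[(D_i\F_t)(D_i\log\F_t)\big].
\]
Let $\vec A,\B$ be positive definite with orthonormal eigenpairs $(a_j,\vec a_j)$ and $(b_l,\vec b_l)$. Then
\begin{align*}
\tr[(\vec A-\B)(\log\vec A-\log\B)]&=\sum_{j,l}(\vec a_j^T\vec b_l)^2(a_j-b_l)(\log a_j-\log b_l)\\
&\ge4\sum_{j,l}(\vec a_j^T\vec b_l)^2\big(\sqrt{a_j}-\sqrt{b_l}\big)^2=4\|\vec A^{1/2}-\B^{1/2}\|^2 .
\end{align*}
The scalar inequality used here is Cauchy--Schwarz for the integral of $x^{-1/2}$ between $b_l$ and $a_j$. Hence $-\Phi'(t)\ge4\Inf(\F_t^{1/2})$. Integration gives $4\int_0^{t_0}\Inf(\F_t^{1/2})\,dt\le\nu\log(s/\nu)$, and the lemma follows.
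\end{proof}

The second lemma approximates a noisy function by a polynomial in $L^4$. The method, a complex noise parameter combined with a conformal map, is known \cite{Wei79,MN14,EI20}. We prove the form that we need.

\begin{lem}\label{lem:trunc}
Let $\HH$ take real symmetric values and satisfy $\|\HH\|_{L^4}\le1$. For $t\in(0,1]$ and an integer $D\ge0$, there is a real symmetric function $\vec G$ of degree at most $D$ with
\[
\|U_t\HH-\vec G\|_{L^4}\le3t^{-2}e^{-Dt^2/3}.
\]
\end{lem}
\begin{proof}
For complex $\rho=x+\mathrm iy$, let $T_\rho\HH=\sum_A\rho^{|A|}\hat\HH(A)v_A$. We claim that if $2|y|\le1-|\rho|^2$, then $T_\rho$ is a contraction in $L^4$ on functions with values in a complex Hilbert space. Since $T_\rho$ is a composition of operators that each act on one coordinate, it suffices to treat $\vec a+v\vec b$ for a single sign $v$. Put $w=\langle\vec a,\vec b\rangle=w_1+\mathrm iw_2$, where the inner product is linear in $\vec b$. Then
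\[
\E\|\vec a+\rho v\vec b\|^4=\big(\|\vec a\|^2+|\rho|^2\|\vec b\|^2\big)^2+4(xw_1-yw_2)^2 .
\]
The first term is smaller than its value at $\rho=1$ by at least $2(1-|\rho|^2)\|\vec a\|^2\|\vec b\|^2\ge4|y||w|^2$. For the second term, Cauchy--Schwarz gives
\[
(xw_1-yw_2)^2\le(x^2+|y|)(w_1^2+|y|w_2^2)\le w_1^2+|y||w|^2 .
\]
So the second term exceeds its value at $\rho=1$ by at most $4|y||w|^2$. This proves the claim.

The function $\psi(\zeta)=\zeta/(1+\sqrt{1-\zeta^2})$ is holomorphic on the open unit disk, where $|\psi|<1$ and $2\psi/(1+\psi^2)=\zeta$. Therefore
\[
(1-|\psi|^2)^2-4(\mathrm{Im}\,\psi)^2=|1+\psi^2|^2-4|\psi|^2>0 ,
\]
and the claim gives $\|T_{\psi(\zeta)}\HH\|_{L^4}\le1$ on the disk. Expand $T_{\psi(\zeta)}\HH=\sum_{j\ge0}\zeta^j\HH^{(j)}$. Cauchy's estimate gives $\|\HH^{(j)}\|_{L^4}\le1$. Since $\psi$ has real coefficients and $\psi(0)=0$, the function $\HH^{(j)}$ is real symmetric and has degree at most $j$.

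Now take $\zeta=1/\cosh t$. Then $\psi(\zeta)=e^{-t}$ and $\zeta\le1-t^2/3$. The partial sum $\vec G=\sum_{j\le D}\zeta^j\HH^{(j)}$ has error at most $\zeta^D/(1-\zeta)\le3t^{-2}e^{-Dt^2/3}$.
\end{proof}

We now prove the theorem. Set
\[
\lambda=\log\frac{2s}{\epsilon\tau},\qquad t_0=\frac{\tau}{10\lambda},\qquad t_*=\frac{t_0}{2\lambda}\le t_0 .
\]
Starting from $\F_1=\F$, we construct PSD functions $\F_j$ with $\tr\F_j\le1$ everywhere. Let $\nu_j=\E\tr\F_j$, and stop as soon as $\nu_j\le\epsilon^2/4$. Before we stop we have $\log(s/\nu_j)\le2\lambda$, so Lemma \ref{lem:entropy} gives $t_j\in(0,t_0]$ such that
\[
\HH_j=(U_{t_j}\F_j)^{1/2}\qquad\text{satisfies}\qquad\Inf(\HH_j)\le\frac{\lambda\nu_j}{2t_0}.
\]
Define $\F_{j+1}=U_{t_*}(\HH_j^2)-(U_{t_*}\HH_j)^2$, so that
\begin{equation}\label{eq:step}
U_{t_j+t_*}\F_j=(U_{t_*}\HH_j)^2+\F_{j+1}.
\end{equation}
At each point, $\F_{j+1}$ has the form $\E[(\vec Z-\E\vec Z)^2]$ for a random symmetric matrix $\vec Z$. Hence it is PSD. By \eqref{eq:step}, its trace is at most one. By Parseval's identity,
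\[
\nu_{j+1}=\sum_A\big(1-e^{-2t_*|A|}\big)\|\hat\HH_j(A)\|^2\le2t_*\Inf(\HH_j)\le\frac{\nu_j}2 .
\]
The construction therefore stops after $J\le\lceil\log_2(4/\epsilon^2)\rceil\le5\lambda$ steps. The total noise time used is at most $2t_0J\le\tau$. Iterating \eqref{eq:step} gives times $\tau_j\ge0$ such that
\[
U_\tau\F=\sum_{j=1}^JU_{\tau_j}\big[(U_{t_*}\HH_j)^2\big]+U_{\tau_{J+1}}\F_{J+1}.
\]
The last term has $L^2$ norm at most $\epsilon/2$, because $\|\F_{J+1}\|^2\le(\tr\F_{J+1})^2\le\tr\F_{J+1}$ pointwise.

We also have $\|\HH_j\|^2=\tr U_{t_j}\F_j\le1$ pointwise. Let $\eta=\epsilon/(30\lambda)$. Lemma \ref{lem:trunc} gives symmetric functions $\vec G_j$ with $\|U_{t_*}\HH_j-\vec G_j\|_{L^4}\le\eta$ and degree at most
\[
D=\Big\lceil3t_*^{-2}\log\frac{3}{\eta t_*^2}\Big\rceil\le C\tau^{-2}\lambda^5 .
\]
By H\"older's inequality and submultiplicativity of the Frobenius norm,
\[
\big\|(U_{t_*}\HH_j)^2-\vec G_j^2\big\|_{L^2}\le\eta(2+\eta)\le3\eta .
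\]
Let $\vec P=\sum_{j\le J}U_{\tau_j}(\vec G_j^2)$. Noise operators preserve positive semidefiniteness, and they increase neither the degree nor the $L^2$ norm. So $\vec P$ is PSD, has degree at most $2D$, and satisfies $\|U_\tau\F-\vec P\|_{L^2}\le3\eta J+\epsilon/2\le\epsilon$. \qed

\section{Proof of Theorem \ref{theo:calib}}
Definition \eqref{eq:calib} gives the following identity, for any function $\vec W$ on the cube and any function $\B$ on the support of $\pi$ with values in the same Euclidean space:
\begin{equation}\label{eq:adjoint}
\E\,\langle\vec W(\vv),\cC\B(\vv)\rangle=\E_{\y\sim\pi}\big\langle(U_\tau\vec W)^{\le k}(\y),\B(\y)\big\rangle .
\end{equation}
Let $\vec M$ define $\cS$. For each $\y$ in the support of $\pi$, choose $\z(\y)$ such that $\B(\y)=\vec M(\f(\y),\z(\y))\succeq0$.

\medskip\noindent\textbf{Rescaling.} We first normalize these matrices, in the spirit of \cite{BDP15}. Restrict all of them to the sum $V$ of their ranges. If $V=\{0\}$, then \eqref{eq:psd} below holds for any convex combination $\bar\B$, so assume otherwise. Let $\bar\B$ maximize the determinant on $V$ among convex combinations of the $\B(\y)$. It is positive definite on $V$. The derivative of $\log\det$ at $\bar\B$ in the direction $\B(\y)-\bar\B$ is nonpositive, which gives $\tr(\bar\B^{-1}\B(\y))\le\dim V\le s$. Hence
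\[
\B'(\y)=\bar\B^{-1/2}\B(\y)\bar\B^{-1/2}\qquad\text{satisfies}\qquad\B'(\y)\succeq0,\quad\|\B'(\y)\|\le s .
\]

\noindent\textbf{Positivity.} Let $\Lambda(\vv)=\max\{0,-\lambda_{\min}(\cC\B'(\vv))\}$. If $\Lambda(\vv)>0$, let $\F(\vv)$ be the rank-one projection onto an eigenvector for this smallest eigenvalue. Otherwise let $\F(\vv)=0$. Apply Theorem \ref{theo:smooth} to $\F$ with $\epsilon=\delta^2/(2s)$. By the assumption on $k$, the resulting PSD function $\vec P$ has degree at most $k$. Thus
\[
(U_\tau\F)^{\le k}=\vec P+\vec E,\qquad\text{where}\quad\vec E=(U_\tau\F-\vec P)^{\le k},\quad\|\vec E\|_{L^2}\le\epsilon .
\]
Applying $k$-domination to each entry of $\vec E$ gives $\E_\pi\|\vec E(\y)\|^2\le2\epsilon^2$. Also $\langle\vec P(\y),\B'(\y)\rangle\ge0$, since both matrices are PSD. By \eqref{eq:adjoint},
\[
-\E\,\Lambda(\vv)=\E\,\langle\F(\vv),\cC\B'(\vv)\rangle\ge\E_\pi\langle\vec E(\y),\B'(\y)\rangle\ge-\sqrt2\,\epsilon s\ge-\delta^2 .
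\]
By Markov's inequality, $\Lambda(\vv)\le\delta$ with probability at least $1-\delta$. On this event,
\begin{equation}\label{eq:psd}
\cC\B(\vv)+\delta\bar\B\succeq0 .
\end{equation}

\noindent\textbf{Feasibility.} Let $(\bar\f,\bar\z)$ be the convex combination of the points $(\f(\y),\z(\y))$ with the same weights as $\bar\B$. Suppose that $w=\cC1(\vv)+\delta>0$. Since $\cC$ is linear and $\vec M$ is affine,
\[
\cC\B(\vv)+\delta\bar\B=w\,\vec M\Big(\frac{\cC\f(\vv)+\delta\bar\f}{w},\ \frac{\cC\z(\vv)+\delta\bar\z}{w}\Big).
\]
Together with \eqref{eq:psd}, this proves the theorem. \qed

\section{Proof of Theorem \ref{theo:set}}
In this section $g$ is a standard Gaussian variable. We first construct a bounded function that is correlated with the activation and orthogonal to all polynomials of low degree.

\begin{lem}\label{lem:moment}
For every even $\ell\ge2$ there is $h:\R\to[-1,1]$ such that $\E[h(g)p(g)]=0$ for all polynomials $p$ of degree less than $\ell$, and
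\[
a:=\E[h(g)\phi(g)]\ge\frac1{7(\ell+1)^2}.
\]
\end{lem}
\begin{proof}
We use the classical sign function $\sigma(\cos\vartheta)=\mathrm{sign}\sin((\ell+1)\vartheta)$, $0<\vartheta<\pi$. If $\deg p<\ell$, then $p(\cos\vartheta)\sin\vartheta$ is a combination of $\sin j\vartheta$ with $j\le\ell$. The sine series of $\sigma(\cos\vartheta)$ contains only frequencies that are multiples of $\ell+1$. Hence $\int_{-1}^1\sigma p=0$.

Let $\vartheta_0=\pi/(\ell+1)$. The function $\sigma$ is even and changes sign at the points $\cos(j\vartheta_0)$. Integrating between these points and summing a geometric series gives
\[
\int_{-1}^1|t|\sigma(t)\,dt=\sum_{j=-\ell/2}^{\ell/2}(-1)^j\cos^2(j\vartheta_0)=\frac{(-1)^{\ell/2}}2\Big(1-\frac1{\cos\vartheta_0}\Big).
\]
The absolute value of this integral is at least $\vartheta_0^2/4$.

Let $h(t)=\pm e^{(t^2-1)/2}\sigma(t)$ for $|t|<1$ and $h(t)=0$ otherwise. Then $\E[h(g)p(g)]=\pm(2\pi e)^{-1/2}\int_{-1}^1\sigma p$ for every continuous $p$. Finally, $\phi(t)=\frac{1+\kappa}2t+\frac{1-\kappa}2|t|$ and $\frac{1-\kappa}2\ge\frac14$. With the appropriate sign, $a\ge(2\pi e)^{-1/2}\vartheta_0^2/16\ge1/(7(\ell+1)^2)$.
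\end{proof}

Let $\uu$ be a standard Gaussian vector in the row space of $\X$, and let $\vec g=\X\uu$. The coordinates $g_i$ are standard Gaussians whose correlations are at most $\mu$ in absolute value. The next estimate is of a type that goes back to \cite{Taq77}.

\begin{lem}\label{lem:corr}
Let $\gamma\in(0,1)$ and define $Ob(t)=\E\,b(\sqrt\gamma\,t+\sqrt{1-\gamma}\,g)$. If $|A|\le\gamma/(2\mu)$ and the functions $b_i$ are measurable with at most linear growth, then
\[
\Big|\E\prod_{i\in A}b_i(g_i)\Big|\le\prod_{i\in A}2\big(\E\,[Ob_i(g)]^2\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\boldsymbol\Sigma$ be the covariance of $(g_i)_{i\in A}$, and let $\boldsymbol\Sigma'=\vec I+(\boldsymbol\Sigma-\vec I)/\gamma$. By Gershgorin's theorem, the eigenvalues of $\boldsymbol\Sigma'$ are $1+\epsilon_j$ with $|\epsilon_j|\le1/2$. We may write $(g_i)_{i\in A}=\sqrt\gamma\,\vec g'+\sqrt{1-\gamma}\,\vec g''$, where $\vec g'\sim N(0,\boldsymbol\Sigma')$ and $\vec g''\sim N(0,\vec I)$ are independent. The expectation then equals $\E\prod_iOb_i(g'_i)$. The density of $N(0,\boldsymbol\Sigma')$ relative to $N(0,\vec I)$ has second moment $\prod_j(1-\epsilon_j^2)^{-1/2}\le4^{|A|}$. The lemma follows from Cauchy--Schwarz under $N(0,\vec I)$.
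\end{proof}

\noindent\textbf{Parameters.} If $c$ is small, the hypothesis $\log(ns)\le c\mu^{-1/6}$ forces $\mu$ to be small, and so $n\ge1/\mu$ is large. We use this without further comment. Set
\[
\tau=1,\qquad\delta=n^{-9},\qquad\gamma=\mu^{1/6},\qquad R=16\sqrt r .
\]
Let $k$ be the least positive integer allowed in Theorem \ref{theo:calib}. Then $k\le C\log^5(ns)$, so $2k\le\gamma/(2\mu)$ for small $c$.

Let $\ell$ be the least even integer with $\ell\ge132q$, and take $h$ and $a$ from Lemma \ref{lem:moment}. Since $1\le q\le\log n$, we have $a\ge1/(7(135q)^2)\ge1/n$. The operator $O$ multiplies the Hermite polynomial of degree $j$ by $\gamma^{j/2}$. The factor that $h$ contributes in Lemma \ref{lem:corr} is therefore at most $2\gamma^{\ell/2}\le n^{-10}$. The functions $\phi$ and $\phi h$ contribute at most $2$, because $|\phi(t)|\le|t|$.

\medskip\noindent\textbf{The planted labels.} Let $\xi$ be a uniform sign independent of $\uu$. Given $(\uu,\xi)$, draw independent signs $y_i$ with means $\xi h(g_i)$, and let $\pi$ be the law of $\y$. Lemma \ref{lem:corr} gives $|\E y_A|\le n^{-10|A|}$ for $|A|\le2k$. Note that
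\begin{equation}\label{eq:sum}
\sum_{A\ne\emptyset}n^{-10|A|}=(1+n^{-10})^n-1\le2n^{-9}.
\end{equation}
If $\deg p\le k$, then $p^2$ has degree at most $2k$, and each of its Fourier coefficients is at most $\E p(\vv)^2$ in absolute value. Hence $\pi$ is $k$-dominated. Also $|\cC1(\vv)-1|\le2n^{-9}$ for every $\vv$.

Let $\f^0(\y)=\E[\xi\phi(\vec g)\mid\y]$. Then
\[
\E_\pi[f^0_i(\y)y_A]=\E\big[\xi^{|A|+1}\big]\ \E\Big[\phi(g_i)\prod_{j\in A}h(g_j)\Big].
\]
This equals $0$ for $A=\emptyset$ and $a$ for $A=\{i\}$. For every other $A$ with $|A|\le k$, Lemma \ref{lem:corr} applied to $A\cup\{i\}$ gives
\begin{equation}\label{eq:coef}
\big|\E_\pi[f_i^0(\y)y_A]\big|\le2n^{-10|A\setminus\{i\}|}.
\end{equation}
Each nonempty set $A\setminus\{i\}$ arises from at most two sets $A$. By \eqref{eq:sum},
\begin{equation}\label{eq:linear}
\|\cC\f^0(\vv)-ae^{-1}\vv\|_\infty\le8n^{-9}\qquad\text{for every }\vv .
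\end{equation}

\noindent\textbf{Bounding the norm of the neuron.} Define
\[
\f(\y)=\E\big[\xi\phi(\X\uu)\,\mathbf 1[\|\uu\|\le R]\ \big|\ \y\big],\qquad\boldsymbol\Delta=\f^0-\f .
\]
The set $\K$ is compact, convex and symmetric, so $\f(\y)\in R\K$. The rows of $\X$ are unit vectors at mutual distance at least one in a space of dimension $r$, so a comparison of volumes gives $n\le3^r$. We have $x\mathbf 1[x>R^2]\le8e^{x/4-R^2/8}$ and $\E e^{\|\uu\|^2/4}=2^{r/2}$. Therefore
\[
\E_\pi\|\boldsymbol\Delta\|^2\le n\,\E\big[\|\uu\|^2\mathbf 1[\|\uu\|>R]\big]\le8ne^{-31r}\le8n^{-27}.
\]
Apply \eqref{eq:adjoint} with $\B=\boldsymbol\Delta$ and $\vec W=\cC\boldsymbol\Delta$. Cauchy--Schwarz and $k$-domination give $\|\cC\boldsymbol\Delta\|_{L^2}^2\le2\,\E_\pi\|\boldsymbol\Delta\|^2$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\mathbb P\big[\|\cC\boldsymbol\Delta(\vv)\|>n^{-9}\big]\le16n^{-9}.
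\end{equation}

\noindent\textbf{Small vectors lie in $R\K$.} Let $\vec L$ be the matrix whose $j$th column is $\E_\pi[\f(\y)y_j]$. These columns lie in $R\K$. By \eqref{eq:coef} and the bound on $\boldsymbol\Delta$, every entry of $\vec L-a\vec I$ is at most $3n^{-10}$ in absolute value. So $\vec L-a\vec I$ has norm at most $a/2$ as an operator on $\ell_1$, and $\vec L^{-1}$ exists and has norm at most $2/a$. It follows that
\begin{equation}\label{eq:ball}
\|\vec b\|_1\le a/2\quad\Longrightarrow\quad\vec b=\vec L(\vec L^{-1}\vec b)\in R\K .
\end{equation}

\noindent\textbf{Conclusion.} Apply Theorem \ref{theo:calib} to $\f$ and the set $R\cS$. This set is convex and contains the origin, and $0<\cC1(\vv)+\delta\le2$. Together with \eqref{eq:tail}, we obtain with probability at least $1-17n^{-9}\ge1-1/n$ that
\[
\cC\f(\vv)+\delta\bar\f\in2R\cS\qquad\text{and}\qquad\|\cC\boldsymbol\Delta(\vv)\|\le n^{-9}.
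\]
Since $\bar\f\in R\K$, we have $\|\bar\f\|_\infty\le R\le16\sqrt n$. By \eqref{eq:linear}, the vector $\vec b=ae^{-1}\vv-\cC\f(\vv)-\delta\bar\f$ satisfies
\[
\|\vec b\|_1\le n\,(9+16\sqrt n)\,n^{-9}\le a/2 .
\]
Then $\vec b\in R\cS$ by \eqref{eq:ball}, and convexity gives $ae^{-1}\vv\in3R\cS$. Finally, $3eR/a\le Cq^2\sqrt r$. \qed

\section{Proofs of Theorem \ref{theo:main} and Corollary \ref{cor:random}}
\noindent\textbf{The value of the model.} Let $T=Cq^2\sqrt r$ be the factor in Theorem \ref{theo:set}, and let $\vec M$ define the model. Consider the semidefinite set
\[
\cS=\{\f:\ \vec M(T\f,t,\z)\succeq0\text{ and }t\le2\beta T\text{ for some }t,\z\},
\]
which has size $s+1$. For $\f\in\K$, validity and \eqref{eq:gauge} give $\psdp(T\f)\le p^*(T\f)\le\beta T$. Hence $\K\subseteq\cS$. After decreasing $c$, Theorem \ref{theo:set} shows that $\vv\in T\cS$ with probability at least $1-1/n\ge1-\mu$. For these labels, $\psdp(\vv)\le2\beta T$.

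\medskip\noindent\textbf{The true optimum.} Let $Z(\vv)=\max_{\f\in\K}\vv^T\f=\max_{\|\uu\|\le1}|\vv^T\phi(\X\uu)|$. The activation is $1$-Lipschitz and vanishes at zero. The contraction inequality \cite[Theorem 4.12]{LT91} therefore gives
\[
\E Z\le2\,\E\max_{\|\uu\|\le1}|\vv^T\X\uu|\le2\sqrt n .
\]
If $\f$ attains $Z(\vv)$, then flipping $v_i$ decreases $Z$ by at most $2|f_i|$. By the Efron--Stein inequality,
\[
\mathrm{Var}\,Z\le2\max_{\f\in\K}\|\f\|^2\le2\sigma_{\max}(\X)^2\le2(1+n\mu)\le4n\mu .
\]
Hence $Z\le3\sqrt n$ with probability at least $1-4\mu$. On this event put $\theta=\beta/(3\sqrt n)\le1/3$. For every $\f$,
\[
\tfrac12\|\f-\vv\|^2\ge\theta\,\vv^T(\vv-\f)-\tfrac12\theta^2n\qquad\text{and}\qquad\beta\|\f\|_\X\ge\theta\,\vv^T\f .
\]
Adding the two inequalities gives $p^*(\vv)\ge\theta n(1-\theta/2)\ge\beta\sqrt n/4$.

Since $5\mu<1$, some label vector satisfies both bounds. Multiplying a model by a positive constant does not change its size, so the bound on the ratio follows. This proves Theorem \ref{theo:main}.

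\medskip\noindent\textbf{Random data.} Independent uniform unit vectors satisfy $\mathbb P[|\vec x_i^T\vec x_j|>t]\le2e^{-dt^2/2}$. By a union bound, with probability at least $1-1/n$ the matrix $\X$ is $\mu$-incoherent for
\begin{equation}\label{eq:mu}
\mu=\sqrt{6\log n/d},
\end{equation}
provided that this number lies in $[1/n,1)$. For $d\le n\le d^b$ and large $d$, this condition holds, $q\le3b$, and $\log n+d^{1/13}\le c\mu^{-1/6}$. Since $r\le d$, Theorem \ref{theo:main} gives Corollary \ref{cor:random}. \qed

\section{Proof of Theorem \ref{theo:lasso}}
(i) We work in the span of $\K$, which has dimension $n'\le n$. Give it the inner product whose unit ball is the ellipsoid of least volume containing $\K$. John's theorem \cite{John48} provides at most $n'(n'+1)/2$ unit vectors $\vec a_j\in\K$ and weights $c_j>0$ such that
\[
\sum_jc_j=n'\qquad\text{and}\qquad\f=\sum_jc_j\langle\vec a_j,\f\rangle\vec a_j\quad\text{for all $\f$ in the span.}
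\]
The $\vec a_j$ are extreme points of the ellipsoid, and hence of $\K$. After changing signs they lie in $\Q$, and we take them as the columns of $\vec A$. For $\f\in\K$, Cauchy--Schwarz gives $\sum_jc_j|\langle\vec a_j,\f\rangle|\le\sqrt{n'\langle\f,\f\rangle}\le\sqrt n$. Thus
\[
\|\f\|_\X\le\min\{\|\vec w\|_1:\vec A\vec w=\f\}\le\sqrt n\,\|\f\|_\X
\]
on the span, and the claim follows from \eqref{eq:gauge}.

(ii) Take a $\mu$-incoherent matrix with $d=\lceil\log^{26}n\rceil$ and $\mu$ as in \eqref{eq:mu}. Then $\mu^{-1/6}\ge\frac12\log^{25/12}n$, whereas $\log(ns)\le2\log^2n$. For large $n$, Theorem \ref{theo:main} applies with $q\le\log n$ and $r\le d$, and it gives the stated ratio. \qed

\section{Proof of Corollary \ref{cor:xor}}
Choose the triples independently and uniformly. If $j\ge1$ triples cover every element of $[N]$ an even number of times, then $j\ge2$ and their union has at most $3j/2$ elements. For $j\le N/2$, the expected number of such collections is at most
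\[
\binom nj\binom N{\lfloor3j/2\rfloor}\Big(\frac{3j}{2N}\Big)^{3j}\le\Big(\frac{C_\eta j}N\Big)^{j/2},
\]
where $C_\eta\ge1$ depends only on $\eta$. Let $k=\lfloor N/(8C_\eta)\rfloor$. The sum of these bounds over $2\le j\le2k$ is at most $1/2$. We can therefore fix triples that contain no such collection of size at most $2k$.

Let $\pi$ be the law of $\y=(z_{A_1},\dots,z_{A_n})$ for uniform $\z\in\{\pm1\}^N$. Then $\E_\pi y_A=0$ whenever $1\le|A|\le2k$, so $\pi$ is $k$-dominated. For $\f(\y)=\y$ we have $\cC1=1$ and $\cC\f(\vv)=e^{-\tau}\vv$. Take $\tau=\delta=\eta/2$. If $c_\eta$ is small and $N$ is large, Theorem \ref{theo:calib} applies to every relaxation of size at most $\exp(c_\eta N^{1/5})$. Since $\|\bar\f\|_\infty\le1$, with probability at least $1-\eta/2$ the value of the relaxation is at least
\[
\frac12+\frac{e^{-\tau}-\delta}{2(1+\delta)}\ge1-\eta .
\]
By Hoeffding's inequality and a union bound, the probability that some assignment satisfies more than a fraction $\frac12+\eta$ of the equations is at most $2^Ne^{-2\eta^2n}\le e^{-N}\le\eta/2$. \qed

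\end{document}
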